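# NONCROSSING DISJUNCTIVE PROGRAMS AND THE LENGTH OF CUTTING-PLANE SEQUENCES

Claude

*Autonomous unpublished manuscript*

**Summary:**

Blair proved that a facial disjunctive program over a polytope can be convexified by finitely many cuts, whichever extreme point and violated disjunction are presented at each step. We extend this to a class of programs, called noncrossing, that need not be facial. It is the largest class with this property that is closed under adding constraints, bounded variables and facial alternatives. We also bound the number of cuts. A facial program with $n$ variables, $M$ inequalities and $t$ disjunctions needs at most $(M+p)^{n^{O(t)}}$ cuts, even if $p$ arbitrary inequalities are inserted along the way. When $n$ insertions are allowed and $2\le t\le n^{1/3}$, an exponent $n^{\Omega(t)}$ is unavoidable in the worst case. A small example shows that the cuts cannot always be facets of the hull of the presented disjunction.

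## Introduction

A disjunctive program asks for the points of a polytope that satisfy several "either-or" requirements. Let $P=\{x\in\mathbb R^n \mid Ax\ge b\}$ be a nonempty polytope, $n\ge1$. The requirements, or *disjunctions*, are

$$x\in E_j=\bigcup_{i\in D_j}T_i,\qquad j=1,\dots,t, \tag{1}$$

where each of the finitely many *alternatives* $T_i$ is cut out of $P$ by further linear inequalities. Let $M$ be the number of distinct inequalities used to describe $P$ and the alternatives. For $Q\subseteq P$ put

$$E(j,Q)=Q\cap E_j,\qquad S=\bigcap_{j=1}^t E_j. \tag{2}$$

A disjunction is *facial* if its alternatives are faces of $P$, and a program is facial if all its disjunctions are. Balas [2] proved that in the facial case $\operatorname{conv}(S)$ is obtained by convexifying the disjunctions one after another.

Jeroslow [9] turned this into a game in which one cut is added at a time. An opponent names an extreme point $z\notin S$ of the current polytope $Q$. We must remove it by an inequality valid for some $E(j,Q)$. Jeroslow showed that we can force the game to end on a facial program, and asked whether this is still so if the opponent also names $j$. Blair [6] proved that it is. His theorem concerns facial programs only, and it states no bound on the number of cuts.

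The later convergence results known to us do not leave both choices free. The lift-and-project algorithm of Balas, Ceria and Cornuéjols [3] prescribes the disjunction. For general integer variables, Owen and Mehrotra [11] obtain convergence in the limit, while Chen, Küçükyavuz and Sen [7] obtain finiteness by building larger disjunctions. Lee [10] frees Gomory's method from its pivot rule, but still selects the point lexicographically.

We keep both choices free and weaken the hypothesis. Call the program *noncrossing* if, for all $i$ and $j$,

$$\begin{gathered}\text{every closed segment in the relative interior of a face of }P\\ \text{that meets }E_i\text{ and }E_j\text{ also meets }E_i\cap E_j.\end{gathered} \tag{3}$$

A condition on segments was used earlier by Balas, Tama and Tind [4], to decide when Balas's full convexification steps produce the hull. A pair $i,j$ satisfies (3) in each of the following cases.

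- One of the two disjunctions is facial. It then contains the whole segment or none of it.
- One of $E_i,E_j$ contains the other.
- $E_i\cup E_j=P$. This case follows because a segment is connected.

Thus a facial program stays noncrossing if we add one arbitrary disjunction, or any family of disjunctions whose excluded regions are pairwise nested or disjoint. In particular, a bounded mixed zero-one program may be given one general integer variable $x_0$, with the disjunctions "$x_0\le k$ or $x_0\ge k+1$." With two integer variables ranging over $\{0,1,2\}$, finite convergence can fail [5, Theorem 2.4].

We prove that Blair's conclusion holds for every noncrossing program, with an explicit bound (Theorem 2), and that (3) cannot be weakened within any class closed under three elementary operations (Theorem 3). The cuts are found by linear programming (Theorem 4). For facial programs with a fixed number of disjunctions, they have polynomial length and their number is singly exponential. Theorem 5 gives a lower bound for every procedure when the opponent may insert inequalities of his own. We end with an example in which no choice of facets converges.

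## Preliminary Analysis

A *play* is a sequence $P=Q_0\supseteq Q_1\supseteq\cdots$ in which each step adds one inequality. There are two kinds of step.

In a *cutting step* the opponent names an extreme point $z_k$ of $Q_k$ and an index $j_k$ with $z_k\notin E_{j_k}$. The procedure, which may use the whole history, supplies a *cut* $\alpha x\ge\beta$ such that

$$\alpha z_k<\beta,\qquad \alpha x\ge\beta\ \text{ for all }x\in E(j_k,Q_k). \tag{4}$$

In a *foreign step* the opponent adds any inequality he likes. Such steps model constraints that are revealed late and cuts from other sources. We allow at most $p$ of them. The game of [6] is the case $p=0$.

A procedure is *finitely convergent* if it admits no infinite play. When no cutting step is possible, all extreme points of $Q_k$ lie in $S$. Then $Q_k$ is the convex hull of the points of $S$ that satisfy the foreign inequalities. If those are valid for $S$, we have $Q_k=\operatorname{conv}(S)$.

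For $z\in P$, let $F(z)$ be the face of $P$ having $z$ in its relative interior, and put

$$V(z)=\{j\mid z\notin E_j\},\qquad B(z)=\{x\in P\mid z\notin F(x)\}. \tag{5}$$

The set $B(z)$ is the union of the faces $P\cap\{a_ix=b_i\}$ over the rows of $Ax\ge b$ that are slack at $z$.

A *grading of height* $r$ consists of a function $\rho:P\to\{0,\dots,r\}$, positive outside $S$, and a set $U(z)$ for each $z\in P\setminus S$. Each $U(z)$ must be a union of alternatives and faces $P\cap\{a_ix=b_i\}$, must depend only on $F(z)$ and $V(z)$, and must satisfy:

$$U(z)\text{ contains every }E_j\text{ with }j\in V(z),\text{ and every }x\text{ with }\rho(x)<\rho(z); \tag{6}$$

$$\text{every segment from }z\text{ to a point of }U(z)\cap F(z)\text{ contains some }x\text{ with }\rho(x)<\rho(z). \tag{7}$$

**Lemma 1:** A noncrossing program has the grading

$$\rho(x)=t\dim F(x)+|V(x)|,\qquad U(z)=B(z)\cup\bigcup_{j\in V(z)}E_j \tag{8}$$

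of height $(n+1)t$. A facial program also has the gradings

$$\rho(x)=|V(x)|,\qquad U(z)=\bigcup_{j\in V(z)}E_j \tag{9}$$

of height $t$, and

$$\rho(x)=1+\dim F(x),\qquad U(z)=B(z) \tag{10}$$

of height $n+1$.

**Proof:** Consider (8), and let $\rho(x)<\rho(z)$. If $x\notin B(z)$, then $F(x)\supseteq F(z)$, so $|V(x)|<|V(z)|$. Hence $x\in E_j$ for some $j\in V(z)$. This proves (6).

For (7), let $x$ be the first point of the segment that lies in the closed set $U(z)$. If $x\in B(z)$, then $F(x)$ is a proper face of $F(z)$, and

$$\rho(x)\le t(\dim F(z)-1)+t<\rho(z).$$

Otherwise $F(x)=F(z)$, and $x\in E_i$ for some $i\in V(z)$. Let $j\notin V(z)$. The segment $[z,x]$ lies in the relative interior of $F(z)$. It meets $E_j$ at $z$, and it meets $E_i$ at $x$ only. By (3), $x\in E_j$. Therefore $V(x)\subseteq V(z)\setminus\{i\}$, and again $\rho(x)<\rho(z)$.

Now let the program be facial. For (9), a point with fewer violations than $z$ satisfies some disjunction in $V(z)$, which gives (6). If $j\notin V(z)$, an alternative of $E_j$ is a face containing $z$, so $F(z)\subseteq E_j$. Thus $V(x)\subsetneq V(z)$ for every $x\in U(z)\cap F(z)$, which gives (7).

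For (10), $B(z)$ contains every face that misses $z$. These include the alternatives of the violated disjunctions and all faces of dimension below $\dim F(z)$, so (6) holds. Points of $B(z)\cap F(z)$ lie in proper faces of $F(z)$, so (7) holds. Q.E.D.

Grading (10) is the one that underlies Blair's work.

Fix a grading. The *level* of a cut made at $z_k$ is $\rho(z_k)$. Let $Q_k^d\supseteq Q_k$ be the polytope obtained from the description of $Q_k$ by omitting all cuts of level $d$ or more. At a cutting step define

$$C_k=\operatorname{conv}\bigl(Q_k^d\cap U(z_k)\bigr),\qquad d=\rho(z_k). \tag{11}$$

Deriving a cut from only part of the earlier cuts is a device of [9, 6, 3]. We shall require that

$$\text{the cut made at }z_k\text{ is valid for }\{x\in Q_k\mid \rho(x)<\rho(z_k)\}. \tag{12}$$

**Lemma 2:** If all cuts before step $k$ satisfy (12), then $z_k\notin C_k$.

**Proof:** Put $z=z_k$ and $d=\rho(z)$. We first show that every $x\in Q_k^d$ with $\rho(x)<d$ lies in $Q_k$. Otherwise consider the first inequality that removed $x$. Since $x\in Q_k^d$, it is a cut of level at least $d$, contrary to (12).

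Suppose that $z$ is a convex combination $\sum\lambda_iy_i$ with $\lambda_i>0$ and $y_i\in Q_k^d\cap U(z)$. Since $F(z)$ is a face, it contains every $y_i$. By (7) there are points $x_i=z+\theta_i(y_i-z)$, $0<\theta_i\le1$, with $\rho(x_i)<d$. They differ from $z$. They lie in $Q_k^d$ by convexity, and hence in $Q_k$. But $\sum(\lambda_i/\theta_i)(x_i-z)=0$, so $z$ is not an extreme point of $Q_k$. Q.E.D.

## The Convergence Theorem

We fix a description $\Sigma(C)$ of each polytope $C$. It takes the place of Blair's sharp sets. If $C$ is empty, it is the single inequality $0\ge1$. Otherwise it consists of the equations of the affine hull of $C$ in reduced echelon form, each written as two inequalities, and one inequality for each facet of $C$, written in the free (non-pivot) variables. Rational inequalities are scaled to have relatively prime integer coefficients.

**Theorem 1:** Suppose the program has a grading of height $r$. Consider a play with at most $p$ foreign steps, in which every cut satisfies (12) and

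$$\text{some member of }\Sigma(C_k)\text{ is violated by }z_k\text{ and is valid for }Q_{k+1}\cap F(z_k). \tag{13}$$

Then the number of cuts is at most

$$(M+p)^{(n+2)^{2r}}. \tag{14}$$

**Proof:** It suffices to treat a finite initial part of the play. Let $N_d$ be $M+p$ plus the number of its cuts of level at most $d$. Then $N_0=M+p$, and $M\ge2$ because $P$ is bounded. Fix $d\ge1$ and write $N=N_{d-1}$.

To a cut of level $d$, made at step $k$, we attach three items:

1. the polytope $Q_k^d$;
2. the sign vector of $z_k$ with respect to the $M$ hyperplanes of the data;
3. a member of $\Sigma(C_k)$ as in (13).

The sign vector determines $F(z_k)$ and $V(z_k)$, so the first two items determine $C_k$. No two cuts have the same three items. Indeed, the later extreme point would lie in $Q_{k+1}\cap F(z_k)$, where $k$ is the earlier step, and so could not violate the third item.

The first item changes only when a foreign inequality or a cut of lower level is added. It therefore takes at most $N$ values.

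The second item takes at most $\sum_{i\le n}2^i\binom Mi\le(2M+1)^n\le N^{3n}$ values, by the usual bound on the number of faces of a hyperplane arrangement.

Every extreme point of $C_k$ is the intersection of $n$ out of at most $N$ hyperplanes, so there are at most $N^n$ of them. A facet is spanned by at most $n$ extreme points. Hence, given the first two items, the third takes at most $N^{n^2}+2n\le 2N^{n^2}$ values.

It follows that

$$N_d\le N+2N^{n^2+3n+1}\le N^{(n+2)^2}.$$

Applying this for $d=1,\dots,r$ gives (14). Q.E.D.

## Jeroslow's Problem for Noncrossing Programs

**Theorem 2:** Every noncrossing program has a finitely convergent procedure. Against an opponent with at most $p$ foreign steps it makes at most $(M+p)^{(n+2)^{2r}}$ cuts, where $r=(n+1)t$. For a facial program one may take $r=\min(t,n+1)$. Each cut is valid for $E(j,Q_k)$ for all $j\in V(z_k)$ simultaneously.

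**Proof:** Take the appropriate grading from Lemma 1. At each cutting step, add a member of $\Sigma(C_k)$ violated by $z_k$. If the earlier cuts satisfy (12), such a member exists by Lemma 2. It is valid for $Q_k\cap U(z_k)$. By (6) it satisfies (12), and it satisfies (4) for every possible $j_k$. Condition (13) is immediate, so Theorem 1 applies. Q.E.D.

Blair observed that his finiteness proof may break down if deeper cuts are substituted. Condition (13) survives any deepening, so only (4) and (12) need attention. With grading (9), both hold as long as the cut stays valid for all the disjunctions that $z_k$ violates. Any deepening within that limit is harmless.

Next we show that (3) is the right hypothesis. Consider three operations on programs:

(a) adding a linear constraint to $P$, and hence to all alternatives;

(b) replacing $P$ and all alternatives by their products with $[0,1]$;

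(c) adding a face of $P$ to a disjunction as a new alternative.

Each of them takes facial programs to facial programs.

**Theorem 3:** The noncrossing programs form the largest class that is closed under (a), (b), (c) and whose members all have finitely convergent procedures for $p=0$.

**Proof:** We first check closure. If $P'\subseteq P$ is a polytope, the relative interior of each face of $P'$ lies in the relative interior of one face of $P$. So (a) preserves (3). For (b), project the segment onto $P$. For (c), a segment as in (3) either lies in the added face or misses it, and in both cases (3) persists. By Theorem 2 the class has the stated properties.

Now let a class closed under the operations contain a program in which (3) fails for $E_1,E_2$. Since $E_1\cap E_2$ is closed, the offending segment can be prolonged slightly at both ends, inside $P$, without meeting $E_1\cap E_2$. By (a), restrict $P$ to the longer segment, and parametrize it by $\xi\in[0,1]$. There are $\xi_1,\xi_2\in(0,1)$ with $\xi_j\in E_j$.

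By (b) and (a), pass to the triangle $0\le y\le\min(\xi,1-\xi)$. By (c), add the vertices $(0,0)$ and $(1,0)$ to both disjunctions. Now $E_1\cap E_2$ consists of these two vertices, and $E_j$ contains the whole section $\xi=\xi_j$.

Suppose $Q_k$ contains the two vertices and a point with $y>0$, as $Q_0$ does. Then it has an extreme point with $y>0$. The opponent names this point and a violated $j\in\{1,2\}$. By convexity $Q_k$ contains a point $(\xi_j,y)$ with $y>0$. That point and the two vertices lie in $E(j,Q_k)$, so they remain in $Q_{k+1}$. The play never ends, whatever the procedure. Q.E.D.

The last paragraph adapts the argument of Cook, Kannan and Schrijver [8] for infinite split rank.

## Generating the Cuts by Linear Programs

**Theorem 4:** Suppose the data of a noncrossing program and the foreign inequalities are integers of absolute value at most $H$, where $H\ge\max(n,2)$. Each cut of the procedure of Theorem 2 can be found in time polynomial in the length of the data and of the inequalities already added. A cut of level $d$ has integer coefficients of absolute value at most $H^{(3n^2)^d}$.

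**Proof:** The set $Q_k^d\cap U(z_k)$ is a union of explicitly described polytopes, at most one for each alternative and each row of $A$. Discard the empty ones. If none is left, return $0\ge1$. Otherwise write them as $\{x\mid G_ix\le g_i\}$.

To find the affine hull of $C_k$, keep a list of affinely independent vertices of these polytopes. Maximize and minimize the left side of each equation of the list's affine hull over each polytope. If this gives a vertex outside that hull, add it to the list and repeat. The list never has more than $n+1$ members. If $z_k$ violates one of the final equations in echelon form, return the violated inequality.

Otherwise let $c$ be the barycenter of the list, a relative interior point of $C_k$. As in Balas [2], solve

$$\begin{aligned}\text{maximize }\ &a(z_k-c)\\ \text{subject to }\ &a=u_iG_i,\quad u_ig_i\le1+ac,\quad u_i\ge0\quad\text{for all }i,\\ &a_l=0\quad\text{for every pivot variable }x_l.\end{aligned} \tag{15}$$

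By Farkas' lemma the feasible vectors $a$ form the polar of $C_k-c$ in the free variables. This is a polytope whose vertices correspond to the facets of $C_k$. Breaking ties lexicographically in $a$, by at most $n$ further linear programs, gives an optimal vertex. Its value exceeds $1$ because $z_k\notin C_k$. After scaling, $a(x-c)\le1$ is the required member of $\Sigma(C_k)$.

For the size bound, let $H'\ge H$ bound the coefficients of the cuts of level below $d$. By Cramer's rule, each extreme point of $C_k$ has integer homogeneous coordinates of absolute value at most $(nH')^n\le (H')^{2n}$. Each member of $\Sigma(C_k)$ is determined up to scale by the variables it may involve and by being tight at a set of at most $n$ such points. By Cramer's rule again, its coefficients are at most $(n(H')^{2n})^n\le(H')^{3n^2}$ in absolute value. Induction on $d$ completes the proof. Q.E.D.

For a facial program with grading (9), every cut thus has $n^{O(t)}\log H$ bits.

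## An Example of Slow Convergence

**Theorem 5:** Let $q\ge2$, $t\ge1$ and $n=12qt+5$. There is a facial program in $\mathbb R^n$ with $t$ disjunctions and $M\le3n$ on which an opponent with at most $n$ foreign steps forces every procedure to make at least

$$2^{q^t/n}-4n \tag{16}$$

cuts. The data and the foreign inequalities are integers of absolute value at most $2q$.

For large $n$ of this form and $2\le t\le n^{1/3}$, we have $q\ge n^{0.6}$ and $q^t/n\ge n^{t/10}$. Together with Theorem 2, this shows that the worst-case number of cuts of the best procedure, for $M\le 3n$ and $p=n$, is $2^{n^{\Theta(t)}}$.

The construction composes zigzag functions, as in Telgarsky [12], and uses their relation to the parabola, as in Yarotsky [13]. It is also akin to the deformed products of Amenta and Ziegler [1]. The disjunctions serve to make many independent copies of a polytope at the cost of few variables.

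For a positive integer $N$ and $0\le x\le1$, let $\tau_N(x)$ be the distance from $Nx$ to the nearest even integer. Put $\eta_N(x)=x^2-\tau_N(x)^2/N^2$. Both functions take values in $[0,1]$, and $\eta_1=0$. From the definitions,

$$\tau_{NL}(x)=\tau_L(\tau_N(x)),\qquad \eta_{NL}(x)=\eta_N(x)+\eta_L(\tau_N(x))/N^2. \tag{17}$$

Say that a polytope $\Pi\subseteq[0,1]^5$, with coordinates $(x,s,y,u,v)$, has *order* $N$ if

$$y\ge x^2-s^2/N^2\ \text{ and }\ v=u/N^2\quad\text{on }\Pi, \tag{18}$$

$$(x,\tau_N(x),\eta_N(x),u,u/N^2)\in\Pi\quad\text{for all }x,u\in[0,1]. \tag{19}$$

The polytope

$$\Pi_0=\{(x,s,y,u,v)\in[0,1]^5\mid s\le2x,\ s\le2-2x,\ 2y=2x-s,\ 4v=u\}$$

has order $2$. Indeed, on $\Pi_0$ we have $x^2-s^2/4=y(x+s/2)\le y$, with equality when $s=\min(2x,2-2x)=\tau_2(x)$.

**Lemma 3:** Let $\Pi$ have order $N$. Let the points $w^i=(x_i,s_i,y_i,u_i,v_i)$, $i=1,\dots,2q$, range over $\Pi$ subject to

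$$\begin{gathered}x_{i+1}=s_i,\quad u_i=y_{i+1}+v_{i+1}\qquad(1\le i<q),\\ u_q=0,\qquad y_1+v_1\le1,\qquad u_{i+1}=v_i\quad(q<i<2q).\end{gathered} \tag{20}$$

Then the points

$$\Phi(w^1,\dots,w^{2q})=(x_1,\ s_q,\ y_1+v_1,\ u_{q+1},\ v_{2q})$$

form a polytope of order $N^q$.

**Proof:** The set is a linear image of a polytope and lies in $[0,1]^5$. Put $Y_i=y_i+v_i$. Then $Y_q=y_q$, and $Y_i=y_i+Y_{i+1}/N^2$ for $i<q$. Downward induction, using (18) and $x_{i+1}=s_i$, gives

$$Y_i\ge x_i^2-s_q^2/N^{2(q-i+1)}\qquad(1\le i\le q).$$

Also $v_{2q}=u_{q+1}/N^{2q}$. This proves (18) for $N^q$.

For (19), let $x,u\in[0,1]$. For $i\le q$ take the point (19) of $\Pi$ with

$$x_i=\tau_{N^{i-1}}(x),\qquad u_i=\eta_{N^{q-i}}(\tau_N(x_i)).$$

For $i>q$ take the point (19) with $x_i=0$ and $u_i=u/N^{2(i-q-1)}$. By (17), $s_i=\tau_{N^i}(x)$ and $Y_i=\eta_{N^{q-i+1}}(x_i)$ for $i\le q$. Hence (20) holds, and $\Phi$ gives the required point. Q.E.D.

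**Proof of Theorem 5:** Let $K\subseteq\mathbb R^{12q}$ consist of the vectors $(\lambda,W^1,\dots,W^{2q})$, with $\lambda\in\mathbb R^{2q}$ and $W^i\in\mathbb R^5$, such that

$$\lambda\ge0,\qquad \textstyle\sum_i\lambda_i=1,\qquad 0\le W^i\le\lambda_i(1,1,1,1,1).$$

Take $P=\Pi_0\times K^t$. Disjunction $l$ requires $\lambda_i\ge1$ for some $i$ in the $l$th copy of $K$. Its alternatives are faces of $P$, and $M\le16+(24q+2)t\le3n$.

The opponent plays $t$ phases. After phase $l$ the current polytope will be $R_l\times K^{t-l}$, and a linear map $\pi_l$ will take $R_l$ onto a polytope $\Pi_l$ of order $2^{q^l}$. Initially $R_0=\Pi_0$ and $\pi_0$ is the identity. In phase $l$, the symbols $\lambda,W^i$ refer to the $l$th copy of $K$.

The opponent first inserts the five equations $\sum_iW^i=\pi_{l-1}(\xi)$, where $\xi$ denotes the earlier variables. Call the result $Q$.

He then names disjunction $l$, with an extreme point that violates it, for as long as such a point exists. If this never stops, there is nothing more to prove. Otherwise, since no cut removes a point of $E(l,Q)$, it stops exactly at $\operatorname{conv}E(l,Q)$.

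A point of $E(l,Q)$ has, for some $i$, $\lambda_i=1$, $W^i=\pi_{l-1}(\xi)$, and all other $W^{i'}=0$. Here $\xi\in R_{l-1}$ is arbitrary, as are the points in the later copies of $K$. So the projection of $\operatorname{conv}E(l,Q)$ on the $l$th copy is

$$\{(\lambda,\lambda_1w^1,\dots,\lambda_{2q}w^{2q})\mid \lambda\ge0,\ \textstyle\sum_i\lambda_i=1,\ w^i\in\Pi_{l-1}\}. \tag{21}$$

Finally he inserts $2q\lambda_i\ge1$ for all $i$, which forces $\lambda_i=1/(2q)$, together with the constraints (20) for $w^i=2qW^i$. These involve only the $l$th copy. By (21) and Lemma 3, the map $\pi_l=\Phi(2qW^1,\dots,2qW^{2q})$ has the required property. Counting an equation as two inequalities, the phase uses $8q+7\le12q$ foreign steps. The total is therefore at most $n$.

Let $N=2^{q^t}$. By (18) and $s\ge s^2$, the map $(x,s,y,u,v)\mapsto(x,\,y+s/N^2)$ sends $\Pi_t$ into the region on or above the parabola. By (19), the image contains the points $(i/N,\,i^2/N^2)$, $0\le i\le N$, since $\tau_N(i/N)\in\{0,1\}$. These are extreme points of the image. So the final polytope has more than $N$ extreme points, and its description needs at least $N^{1/n}$ inequalities. At most $4n$ of them are not cuts. Q.E.D.

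**Corollary:** For $n=29,53,77,\dots$, an opponent can force $2^{2^{\Omega(n)}}$ cuts on programs in $\mathbb R^n$ with $M\le4n$ in each of the following cases:

(i) a mixed zero-one program with the disjunctions "$x_i=0$ or $x_i=1$," with $p\le n$, against every procedure;

(ii) a noncrossing program with $p=0$, against every procedure;

(iii) a facial program with two disjunctions, with $p\le n$, against every procedure whose cuts are valid for $Q_k\cap B(z_k)$.

**Proof:** Take $q=2$ above, and keep the notation $E_l$ for the sets used there.

(i) Replace disjunction $l$ by the requirements $\lambda_i\in\{0,1\}$. The sets they define have intersection $E_l$. Naming any violated one, for as long as possible, again leads to $\operatorname{conv}E(l,Q)$.

(ii) For each $i$, add a disjunction with the single alternative $P_i$, the part of $P$ that satisfies the first $i$ foreign inequalities. These sets are nested, so the program is noncrossing. Instead of making the $i$th foreign step, the opponent names $P_i$ for as long as possible. This turns the current polytope $Q$ into exactly $Q\cap P_i$.

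(iii) Use only the two one-alternative disjunctions $\lambda_1\ge1$ and $\lambda_2\ge1$ in the first copy of $K$. Then $S=\emptyset$, so every extreme point may be named. If $z\notin E_l$, then $E_l\subseteq B(z)$. Hence the cuts of phase $l$ still preserve $E(l,Q)$. Q.E.D.

The cuts of the linear programming algorithm in [6] are of the kind described in (iii). On the same programs, against the same opponent, grading (9) needs only $2^{O(n^4\log n)}$ cuts.

## An Example of Non-Convergence

Blair gave an example in which a poor choice among the facets of $\operatorname{conv}E(j_k,Q_k)$ prevents convergence. In the following example every choice of facets fails.

**Theorem 6:** There is a bounded mixed zero-one program with two binary and two continuous variables on which no procedure that always answers with a facet of $\operatorname{conv}E(j_k,Q_k)$ is finitely convergent, even for $p=0$.

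**Proof:** In the coordinates $(x_1,x_2,v)$ let $\Delta$ be the convex hull of

$$\begin{aligned}a_0&=(0,\tfrac12,1), & b_0&=(\tfrac12,0,-1), & c_0&=(0,0,\tfrac12),\\ a_1&=(1,\tfrac12,1), & b_1&=(\tfrac12,1,-1), & c_1&=(0,0,-\tfrac12).\end{aligned} \tag{22}$$

For $\theta,\phi>0$ put

$$Q(\theta,\phi)=\{(x_1,x_2,v,y)\mid (x_1,x_2,v)\in\Delta,\ \ -1\le y\le\theta x_1,\ \ y\le\phi x_2\}. \tag{23}$$

Take $P=Q(1,1)$, and let disjunction $j$ be $x_j\in\{0,1\}$.

Suppose the current polytope is $Q=Q(\theta,\phi)$ with $\phi<2\theta$. Its face $x_1=0$ is $\operatorname{conv}\{a_0,c_0,c_1\}\times[-1,0]$. Its face $x_1=1$ is $\{a_1\}\times[-1,\phi/2]$. So $\operatorname{conv}E(1,Q)$ is the four-dimensional polytope

$$(x_1,x_2,v)\in\operatorname{conv}\{a_0,a_1,c_0,c_1\},\qquad -1\le y\le\tfrac{\phi}{2}x_1. \tag{24}$$

The face $v=1$ of $Q$ is the polygon given by $x_2=\tfrac12$, $0\le x_1\le1$ and $-1\le y\le\min(\theta x_1,\phi/2)$. It has the extreme point

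$$z=\Bigl(\frac{\phi}{2\theta},\ \frac12,\ 1,\ \frac\phi2\Bigr),$$

which violates disjunction 1. The opponent names $z$ and $j=1$. Since $z$ lies over the segment $[a_0,a_1]$, the only facet of (24) that it violates is $y\le\phi x_1/2$. The next polytope must be $Q(\phi/2,\phi)$.

The set $\Delta$ is symmetric under $(x_1,x_2,v)\mapsto(x_2,x_1,-v)$. So if $\theta<2\phi$, the opponent can likewise use disjunction 2 to force $Q(\theta,\theta/2)$. Alternating the two moves produces the infinite play

$$Q(1,1),\quad Q(\tfrac12,1),\quad Q(\tfrac12,\tfrac14),\quad Q(\tfrac18,\tfrac14),\ \dots$$

Q.E.D.

## Concluding Remarks

Theorem 3 is a statement about classes of programs. An individual program that fails (3) may still have a finitely convergent procedure, and we have not characterized such programs.

Our lower bounds for facial programs use foreign steps, and the lower bound without foreign steps uses disjunctions that are not facial. For facial programs with $p=0$, Theorem 2 gives a singly exponential number of cuts when $t$ is fixed. We do not know whether this is possible when $t$ grows. The opponent of Theorem 5 depends on slicing the polytope at exact positions. Without foreign steps, the new extreme points in a facial program are placed by the procedure, which may be able to keep their number small.
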